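# Tuning the Asymmetric Factor in One Boosting Run: The Exact Worst-Case Ratio of Training Error Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

*Asymmetric boosting reweights positive and negative samples at different speeds, set by an asymmetric factor. The best factor is unknown before training, and Hou, Liu and Tan proposed to vary it during the run. In this paper we determine how much such tuning can achieve in the worst case. The benchmark is the training error exponent certified by the best fixed factor in an interval $[u,v]$, computed afterwards from the observed error rates of the weak classifiers. Against an adversarial weak learner, the supremum of the fractions of this exponent that a booster can guarantee is*

$$1-\frac{v-u}{1+2\sqrt{v(1-u)}},$$

*while the best factor chosen in advance guarantees exactly $1/(1+v-u)$. On the full interval these values are $2/3$ and $1/2$. The optimum is approached by a weighted vote, and the matching lower bound covers every rule for combining the weak classifiers. We also characterize the error bounds that are products of per-round terms, for terms continuous in the class weight and bounds that hold on atomless sample spaces. Each is implied by the bound of a single fixed factor.*

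## 1 Introduction

Boosting builds an accurate classifier by calling a weak learner on reweighted copies of a training set. For AdaBoost [9], the training error is at most a product with one term per round. Schapire and Singer [16] and Aslam [1] obtained a smaller term by giving each output of the weak classifier its own coefficient. Hatano and Warmuth [10] showed how much this gains when the weak classifiers err on one class only.

Object detection with a cascade [18] needs a much lower False Reject Rate (FRR) than False Accept Rate (FAR), which led Viola and Jones [17] to asymmetric boosting. Masnadi-Shirazi and Vasconcelos [14] and Landesa-Vázquez and Alba-Castro [13] studied exponential losses with a different fixed slope for each class. Nikolaou *et al.* [15] compared many cost-sensitive variants with calibrated AdaBoost. More recently, Bressan *et al.* [4, 5] characterized the guarantees on the two error types that can be boosted, and gave a booster that need not know the guarantee. They do not determine the exact error exponent.

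Hou, Liu and Tan [11] let the ratio of the two slopes change in every round, with the aim of matching the best asymmetric factor without repeated trials. They state the bound $C\prod_t 2(\sqrt{A_tB_t}+\sqrt{C_tD_t})$, where $A_t,B_t,C_t,D_t$ are the weights of the true accepts, false rejects, false accepts and true rejects. Their $C$ stands for a quantity that depends on the run, and its boundedness is argued from behavior in practice.

This leaves two questions. How close can one run come to the best fixed factor? Can a variable factor improve a product bound? We answer the first with matching bounds for every interval of candidate factors: varying the factor strictly helps, but a constant fraction of the exponent is still lost in the worst case. The answer to the second is no, under the conditions of Theorem 4.

Several ingredients are borrowed. The per-round term is Chernoff's coefficient [6]. Our algorithm applies exponential weights [9] in the manner of Blackwell approachability [3]. For one-sided weak classifiers the problem resembles online learning with vector costs [7, 12], where competitive ratios are known up to constant factors. Our main lower bound spreads work over two resources before committing to one, a pattern familiar from online load balancing [2]. The use of independent weak classifiers as a hard instance goes back to Freund [8].

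Section 2 gives the model, the algorithm and the theorems. Section 3 compares the guarantees, and Section 4 concludes. The theorems are proved in the Appendix.

## 2 Boosting with a Variable Asymmetric Factor

### 2.1 Asymmetric Error and Fixed Factors

A training set consists of a distribution $P$ on positive samples and a distribution $Q$ on negative samples. Finite sets with uniform distributions are the main case, but general probability spaces are allowed.

In round $t$ a *booster* chooses distributions $P_t,Q_t$ that have densities with respect to $P,Q$, and a total weight $\pi_t\in[0,1]$ for the positives. The weak learner, which may use the whole past, returns $h_t$ with values in $\{-1,+1\}$. Its *rates* are

$$f_t=P_t(h_t=-1),\qquad g_t=Q_t(h_t=+1).$$

The final classifier is any function of the *history* $(h_1(x),\dots,h_T(x))$, so votes, trees and cascades are all included. The booster may know $T$ and may be randomized, and its guarantee must hold on every run. FRR and FAR are measured under $P$ and $Q$. For costs $a,b>0$ with $a+b=1$, we use the normalized error of [11],

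$$\varepsilon=\frac{a\,FRR+b\,FAR}{\sqrt{ab}}.$$

For $0<s<1$ let

$$Z_s(f,g)=(1-f)^{1-s}g^s+f^{1-s}(1-g)^s,\qquad G_s=-\ln Z_s, \tag{1}$$

and define $Z_0,Z_1$ as limits in $s$. The function $Z_s$ is jointly concave in $(f,g)$. By Hölder's inequality, $G_s$ is nonnegative and concave in $s$, unless it is infinite for all $s$. Hence, for $0<\sigma<1$ and $0\le s\le1$,

$$G_\sigma\ge m(\sigma,s)\,G_s,\qquad m(\sigma,s)=\min\Big\{\frac{\sigma}{s},\frac{1-\sigma}{1-s}\Big\}\le 1. \tag{2}$$

The booster $\mathcal A_s$ with *fixed asymmetric factor* $s\in(0,1)$ is the confidence-rated form of boosting with class-dependent slopes [11, 14, 16]. It keeps a score $F$, initially $0$, and uses

$$P_t\propto e^{-sF}P,\qquad Q_t\propto e^{(1-s)F}Q.$$

It then adds $\ln\frac{1-f_t}{g_t}$ to $F$ where $h_t=+1$, and $\ln\frac{f_t}{1-g_t}$ where $h_t=-1$. We read $\ln(0/0)$ as $0$. A score that becomes infinite is frozen, like an early exit from a cascade. Such a sample is correctly classified and has weight zero from then on. If $Z_s(f_t,g_t)=0$, the error is zero and the booster stops.

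Each round multiplies both $E_Pe^{-sF}$ and $E_Qe^{(1-s)F}$ by $Z_s(f_t,g_t)$. By Markov's inequality, accepting when $F\ge\ln(b/a)$ gives

$$a\,FRR+b\,FAR\le 2a^{1-s}b^s\prod_{t=1}^T Z_s(f_t,g_t). \tag{3}$$

This holds however $h_t$ is selected, provided its rates are measured under the weights of $\mathcal A_s$.

Now fix an interval $I=[u,v]$ of candidate factors, with $0\le u<v\le1$, and put $d=v-u$. The best product in hindsight is

$$Z_I=\min_{s\in I}\prod_{t=1}^T Z_s(f_t,g_t).$$

A booster is *$\rho$-competitive on $I$* if $\varepsilon\le e^{o(T)}Z_I^{\rho}$, uniformly over training sets and weak learners, for fixed costs.

**Theorem 1** *The booster $\mathcal A_\sigma$ is $\rho$-competitive on $I$ if and only if*

$$\rho\le\min\Big\{\frac{\sigma}{v},\frac{1-\sigma}{1-u}\Big\}. \tag{4}$$

*No other way of combining its weak classifiers allows a larger $\rho$. The maximum of the right side over $\sigma$ is $1/(1+d)$.*

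### 2.2 Mixed Asymmetric Boosting Algorithm

Define

$$\mu=\frac{d}{1+2\sqrt{v(1-u)}},\qquad \rho^*=1-\mu, \tag{5}$$

and let $\sigma(\cdot)$ be the affine function with

$$\sigma(u)=\rho^*u+\mu,\qquad \sigma(v)=\rho^*v. \tag{6}$$

For $I=[0,1]$ this is $\sigma(s)=(1+s)/3$.

The algorithm in Figure 1 runs several fixed-factor boosters, which share one weak classifier per round. The copy responsible for the candidate $s$ uses the factor $\sigma(s)$. Drawing the factors together costs each copy part of its own exponent, but makes a weak classifier that suits one candidate more useful to the others.

---

**Algorithm: Mixed Asymmetric Boosting**

**Input:** A training set, an interval $I$, and $\delta\in(0,1)$.

**Initialize:** Set

$$J=\lceil2/\delta\rceil,\quad M=\frac{1}{\mu\delta}\ln\frac{J+1}{\mu},\quad \eta=\frac{\delta}{4M},\quad \rho'=(1-\delta)\rho^*.$$

For $j=0,\dots,J$, set $s_j=u+jd/J$, $\sigma_j=\sigma(s_j)$ and $R_j=0$, and start a copy of $\mathcal A_{\sigma_j}$.

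For $t=1,\dots,T$:

1. Form the distribution $\lambda_j\propto e^{\eta R_j}$ and the current factor $\tau=\sum_j\lambda_js_j$.
2. Form the distribution $\theta_j\propto\lambda_j\,m(\sigma_j,\tau)$.
3. Let $P^j,Q^j$ be the weights of copy $j$. Obtain $h_t$ for $P_t=\sum_j\theta_jP^j$, $Q_t=\sum_j\theta_jQ^j$ and $\pi_t=\frac12$.
4. Update each copy $j$ with $h_t$ and its rates $(f^j,g^j)$ under $P^j,Q^j$. Stop if some copy stops.
5. Add $\rho'G_{s_j}(f_t,g_t)-G_{\sigma_j}(f^j,g^j)$ to $R_j$.

**Output:** Given the costs, threshold each copy's score at $\ln(b/a)$ and return the classifier with the least $\varepsilon$.

---

**Figure 1. Mixed Asymmetric Boosting Algorithm.**

**Theorem 2** *For every training set, every weak learner, every $T$ and all costs, the algorithm of Figure 1 satisfies*

$$a\,FRR+b\,FAR\le K\Big(\min_{s\in I}\,a^{1-s}b^s\prod_{t=1}^TZ_s(f_t,g_t)\Big)^{(1-\delta)^2\rho^*}, \tag{7}$$

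*where $K=2(J+1)^{1/\eta}$ depends only on $I$ and $\delta$. In particular, a $\rho$-competitive booster exists for every $\rho<\rho^*$.*

The output is a single weighted vote of the $T$ weak classifiers, with possible early exits. The costs are needed only after training.

### 2.3 Lower Bound for All Boosters

**Theorem 3** *For every $\rho>\rho^*$ there is $\gamma_0>0$ with the following property. For every $T\ge2$ there are a finite training set and a weak learner such that, on every run of every booster, $f_t+g_t\le1-\gamma_0$ for all $t$ and*

$$\max\{FRR,FAR\}>\tfrac13Z_I^{\rho}. \tag{8}$$

*Moreover $Z_I\le e^{-\Omega(T)}$. Hence no booster is $\rho$-competitive on $I$ for any $\rho>\rho^*$.*

The benchmark uses the rates observed in the run. For a deterministic booster, the theorem also gives a comparison with separate trials. Carry out the construction on atomless spaces and record the rates. Let the weak learner answer any other query in round $t$ with a classifier of the same rates $(f_t,g_t)$. Against this one weak learner, every $\mathcal A_s$ achieves (3) with the recorded rates, while the given booster suffers (8).

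### 2.4 Product Bounds

The bound (7) takes its minimum outside the product. One might hope instead to choose the factor in each round and improve each term, as proposed in [11]. The next theorem rules this out. It also justifies (3) as the benchmark.

**Theorem 4** *Let $\mathcal R\subseteq(0,1)^2$ be nonempty. For $(f,g)\in\mathcal R$, let $\Phi(\pi,f,g)>0$ be continuous in $\pi\in[0,1]$. The following are equivalent.*

*(i) Some booster guarantees $\varepsilon\le e^{o(T)}\prod_t\Phi(\pi_t,f_t,g_t)$ on all training sets, including atomless ones, whenever all the rates lie in $\mathcal R$.*

*(ii) There are fixed $\pi,s\in[0,1]$ with $\Phi(\pi,f,g)\ge Z_s(f,g)$ for all $(f,g)\in\mathcal R$.*

The term of [11] is

$$2(\sqrt{AB}+\sqrt{CD})=2\pi\sqrt{f(1-f)}+2(1-\pi)\sqrt{g(1-g)}.$$

Take $\mathcal R=(0,\frac12)^2$, and let $(f,g)$ tend to $(0,\frac12)$ and to $(\frac12,0)$. Condition (ii) would give $1-\pi\ge2^{-s}$ and $\pi\ge2^{s-1}$. These cannot both hold, since $2^{-s}+2^{s-1}\ge\sqrt2$. So no booster satisfies that product bound with a subexponential $C$ for all weak classifiers whose two rates are below $\frac12$.

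## 3 Comparisons

Table 1 evaluates Theorems 1–3. The interval $[0.5,0.9]$ is the range of factors used for face detection in [11]. The factor $\frac12$ corresponds to confidence-rated AdaBoost with balanced classes.

| Candidate factors $I$ | $[0,1]$ | $[0.5,1]$ | $[0.5,0.9]$ | $[0.5,0.7]$ |
|---|---|---|---|---|
| Supremum over all boosters | 0.667 | 0.793 | 0.829 | 0.908 |
| Best factor fixed in advance | 0.500 | 0.667 | 0.714 | 0.833 |
| Factor $1/2$ | 0.500 | 0.500 | 0.556 | 0.714 |

**Table 1. Guaranteed fraction of the best exponent in hindsight.**

These are worst-case values for training error over long runs. The constant $K$ is large, with $\ln K=O(\delta^{-2}\ln^2(2/\delta))$ for fixed $I$. The hard instances have size exponential in $T$ and use one-sided weak classifiers chosen adaptively. More restricted weak learners may permit larger fractions.

## 4 Conclusions

Under the conditions of Theorem 4, varying the asymmetric factor yields no product bound beyond those of fixed factors. Over a whole run it does help. It raises the guaranteed fraction of the best exponent from $1/(1+v-u)$ to any value below $1-(v-u)/(1+2\sqrt{v(1-u)})$. Against an adversarial weak learner, no reweighting scheme and no rule of combination can exceed this value.

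## Appendix

### Thinning

Theorems 1 and 3 use a training set made of two groups $X_1,X_2$, each containing samples of both classes. All samples are initially *live*, and the weak learner *retires* some of them as the run proceeds. It has three kinds of move.

* **Rej$_i$ at rate $\gamma$.** Among the live negatives of $X_i$, retire the fraction $\gamma$ that is heaviest under $Q_t$. Return $-1$ on all retired negatives and $+1$ elsewhere. Then $f_t=0$ and $1-g_t\ge\gamma Q_t(X_i)$. Also $G_s\ge s(1-g_t)$.
* **Acc$_i$ at rate $\gamma$.** Retire live positives of $X_i$ in the same way under $P_t$. Return $+1$ on all retired positives and $-1$ elsewhere. Then $g_t=0$ and $1-f_t\ge\gamma P_t(X_i)$. Also $G_s\ge(1-s)(1-f_t)$.
* **Split.** Return $+1$ on $X_1$ and $-1$ on $X_2$.

If the other group has been retired entirely, $Q_t(X_i)$ and $P_t(X_i)$ can be replaced by $1$ in these inequalities.

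All live samples of a group share one history. Therefore every final classifier satisfies, for each $i$,

$$\max\{FRR,FAR\}\ge\min\{P(\text{live part of }X_i),\ Q(\text{live part of }X_i)\}. \tag{9}$$

### Proof of Theorem 1

The right side of (4) equals $\min_{s\in I}m(\sigma,s)$, so sufficiency follows from (2) and (3). It is largest at $\sigma=v/(1+d)$, where it equals $1/(1+d)$.

For necessity we show $\rho\le\sigma/v$. The other inequality follows by exchanging the classes, since $Z_s(f,g)=Z_{1-s}(g,f)$.

Let $\ell=\lfloor n(1-\sigma)/\sigma\rfloor$. Give $X_1$ exactly $2^n$ positives and $X_2$ one positive, and give each group $2^{\ell+n}$ negatives. For $i=0,\dots,\ell-1$, play Split and then Rej$_1$ at rate $\frac12$.

Under $\mathcal A_\sigma$, retired negatives have weight zero and the live samples of a group share one score. After any update, both classes give the set $\{h_t=+1\}$ the same weight, namely $(1-f_t)^{1-\sigma}g_t^\sigma/Z_\sigma(f_t,g_t)$. So after the Split with index $i$, the odds $o_i$ of $X_2$ against $X_1$ are equal in the two classes. If $\Delta$ is the score of $X_2$ minus that of $X_1$, then

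$$o_i=2^{-n}e^{-\sigma\Delta}=2^ie^{(1-\sigma)\Delta},\qquad\text{so}\qquad o_i=2^{\sigma i-(1-\sigma)n}.$$

The following Rej$_1$ has $g_t\le(1+o_i)/2$, and $\sum_{i<\ell}o_i\le1/(2^\sigma-1)$.

Now retire $X_1$ and play Rej$_2$ at rate $\frac12$ for $n$ rounds. The run has $T=2\ell+n=O(n)$ rounds. Since $Z_v(0,g)=g^v$ and all terms are at most $1$,

$$Z_I=O(2^{-v(\ell+n)})=O(2^{-vn/\sigma}).$$

By (9) for $X_2$, every final classifier has $\max\{FRR,FAR\}\ge2^{-n-1}$. Letting $n\to\infty$ gives $\rho\le\sigma/v$. ∎

### Proof of Theorem 2

Here and in the next proof, put

$$k=\frac{\mu}{\rho^*}=\frac{d}{1-d+2\sqrt{v(1-u)}},\qquad\text{so that}\qquad 1+k=\frac1{\rho^*}. \tag{10}$$

**Lemma 1** *For $s\in I$ we have $m(\sigma(s),s)\ge\rho^*$ and $\mu\le\sigma(s)\le1-\mu$. In every round, $W=\sum_j\lambda_jm(\sigma_j,\tau)$ is at least $\rho^*$.*

*Proof.* The affine function $\sigma(s)-\rho^*s$ decreases from $\mu$ to $0$ on $I$. Thus

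$$\sigma(s)\ge\rho^*s,\qquad 1-\sigma(s)\ge\rho^*(1-s), \tag{11}$$

which is the first claim. Since $\sqrt{v(1-u)}\ge d$, we have $k\le d$, and so $\sigma(v)-\sigma(u)=\rho^*(d-k)\ge0$. The second claim now follows from (6).

For the last claim, note that $u<\tau<v$ and write $\tau=(1-w)u+wv$. The function $s\mapsto m(\sigma(s),\tau)$ is concave, so

$$W\ge W_0:=(1-w)\,m(\sigma(u),\tau)+w\,m(\sigma(v),\tau).$$

If $\tau\le\sigma(u)$ or $\tau\ge\sigma(v)$, that function is affine on $I$, and $W_0=m(\sigma(\tau),\tau)\ge\rho^*$. Otherwise

$$W_0=(1-w)\frac{\sigma(u)}{\tau}+w\frac{1-\sigma(v)}{1-\tau}.$$

Substituting $\sigma(u)=\rho^*(\tau-wd+k)$ and $1-\sigma(v)=\rho^*(1-\tau-(1-w)d+k)$ gives

$$\frac{W_0}{\rho^*}-1=\frac{k\,[(1-w)(1-\tau)+w\tau]-d\,w(1-w)}{\tau(1-\tau)}.$$

The square bracket equals $(1-w)^2(1-u)+w^2v+w(1-w)(1-d)$. By the arithmetic–geometric mean inequality it is at least

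$$w(1-w)\big(2\sqrt{v(1-u)}+1-d\big)=w(1-w)\,d/k.$$

Hence $W_0\ge\rho^*$. ∎

If a copy stops, the error is zero and (7) holds. Assume that none does. Fix a round and write

$$(f,g)=(f_t,g_t),\quad x_j=G_{s_j}(f,g),\quad y_j=G_{\sigma_j}(f^j,g^j),\quad m_j=m(\sigma_j,\tau).$$

Because $(f,g)=\sum_j\theta_j(f^j,g^j)$, concavity gives

$$Z_s(f,g)\ge\sum_j\theta_jZ_s(f^j,g^j)\qquad\text{for all }s. \tag{12}$$

In particular, all $x_j$ are finite.

**Lemma 2** *In every round, $\sum_j\lambda_je^{\eta(\rho'x_j-y_j)}\le1$.*

*Proof.* Note that $M\ge1$ and $\eta\le\frac14$.

*Case 1: $G_s(f,g)>M$ for some $s\in[0,1]$.* By (2) and Lemma 1, $G_{\sigma_j}(f,g)$ is at least $\mu M$ and at least $\rho^*x_j$. By (12), $y_j\ge G_{\sigma_j}(f,g)+\ln\theta_j$. Therefore

$$\rho'x_j-y_j\le-\delta\,G_{\sigma_j}(f,g)-\ln\theta_j\le-\delta\mu M-\ln\theta_j.$$

Also $\theta_j=\lambda_jm_j/W\ge\mu\lambda_j$. By Jensen's inequality, the sum in the lemma is at most

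$$\Big(e^{-\delta\mu M}\sum_j\frac{\lambda_j}{\theta_j}\Big)^{\eta}\le\Big(e^{-\delta\mu M}\,\frac{J+1}{\mu}\Big)^\eta=1.$$

*Case 2: $G_s(f,g)\le M$ for all $s$.* Put

$$c=G_\tau(f,g),\qquad z_j=\frac{Z_\tau(f^j,g^j)}{Z_\tau(f,g)},\qquad r_j=\eta(\rho'x_j-m_jc).$$

By (2), $y_j\ge m_j(c-\ln z_j)$. Hence

$$e^{\eta(\rho'x_j-y_j)}\le e^{r_j}z_j^{\eta m_j}\le\tfrac12e^{2r_j}+\tfrac12z_j^{2\eta m_j}. \tag{13}$$

Inequality (12) says that $\sum_j\lambda_jm_j(z_j-1)\le0$. Since $2\eta m_j\le1$, Bernoulli's inequality gives

$$\sum_j\lambda_jz_j^{2\eta m_j}\le1+2\eta\sum_j\lambda_jm_j(z_j-1)\le1.$$

Next, $|r_j|\le\eta M=\delta/4$, so $4r_j^2\le\delta\eta(\rho'x_j+m_jc)$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\sum_j\lambda_je^{2r_j}\le1+\eta\Big[(2+\delta)\rho'\sum_j\lambda_jx_j-(2-\delta)Wc\Big].$$

Concavity of $G_s$ in $s$ gives $\sum_j\lambda_jx_j\le c$. Since $W\ge\rho^*$ and $(2+\delta)(1-\delta)\le2-\delta$, the square bracket is nonpositive. Averaging (13) under $\lambda$ proves the lemma. ∎

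By Lemma 2, $\sum_je^{\eta R_j}$ never increases. So $e^{R_j}\le(J+1)^{1/\eta}$ for all $j$ at all times. Let

$$\Lambda(s)=-\ln\Big(a^{1-s}b^s\prod_tZ_s(f_t,g_t)\Big).$$

By (11), $a^{1-\sigma_j}b^{\sigma_j}\le(a^{1-s_j}b^{s_j})^{\rho'}$. Applying (3) to copy $j$ therefore gives

$$a\,FRR+b\,FAR\le2e^{R_j}e^{-\rho'\Lambda(s_j)}\le Ke^{-\rho'\Lambda(s_j)}.$$

The function $\Lambda$ is nonnegative and concave on $[0,1]$. Given $s\in I$, take the nearest grid point $s_j\ge s$ if $s\le\frac12$, and the nearest $s_j\le s$ otherwise. As in (2),

$$\Lambda(s_j)\ge(1-2/J)\Lambda(s)\ge(1-\delta)\Lambda(s).$$

This proves (7). ∎

### Proof of Theorem 3

On $u<z<v$, the function

$$\frac{1-z}{z-u}+\frac{z}{v-z}=\frac{1-u}{z-u}+\frac{v}{v-z}-2$$

attains the minimum $(\sqrt{1-u}+\sqrt v)^2/d-2=1/k$. Fix a minimizer $z$. We can then define $p\in(0,1)$ by

$$p=\frac{kz}{v-z},\qquad 1-p=\frac{k(1-z)}{z-u}. \tag{14}$$

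Let $\gamma=1/N$ for an integer $N\ge2$ to be chosen later. Each group has $N^{3T}$ positives and $N^{3T}$ negatives, so every thinning below retires a whole number of samples.

*Phase 1* lasts $\lfloor T/2\rfloor$ rounds. In each, the weak learner uses the first rule that applies:

1. If $Q_t(X_1)\ge(1-\gamma)p$, play Rej$_1$ at rate $\gamma$.
2. If $P_t(X_2)\ge(1-\gamma)(1-p)$, play Acc$_2$ at rate $\gamma$.
3. Play Split. In this case $f_t+g_t=P_t(X_2)+Q_t(X_1)<1-\gamma$.

Let $n_1,n_2$ count the uses of the first two rules. Write $L(s)=\sum_tG_s(f_t,g_t)$ for the sum over the whole run, and $L_I=\max_{s\in I}L(s)=-\ln Z_I$. All terms of these sums are nonnegative.

*Phase 2* depends on the counts. If $(1-z)n_2\ge zn_1$, set $n=n_1$, retire $X_2$, and play Acc$_1$ at rate $\gamma$ for $n$ rounds. Then, by (14),

$$\begin{aligned}\frac{L(u)}{\gamma(1-\gamma)}&\ge up\,n_1+(1-u)(1-p)\,n_2+(1-u)\,n\\&\ge n\Big[1+(1-p)\frac{z-u}{1-z}\Big]=n(1+k).\end{aligned}$$

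Otherwise set $n=n_2$, retire $X_1$, and play Rej$_2$ at rate $\gamma$ for $n$ rounds. Then

$$\begin{aligned}\frac{L(v)}{\gamma(1-\gamma)}&\ge vp\,n_1+(1-v)(1-p)\,n_2+v\,n\\&\ge n\Big[1+p\,\frac{v-z}{z}\Big]=n(1+k).\end{aligned}$$

In both cases each class of the remaining group has been thinned exactly $n\le T/2$ times, and by (10),

$$\gamma n\le\frac{\rho^*L_I}{1-\gamma}. \tag{15}$$

*Phase 3* fills the remaining rounds with Rej moves at rate $\gamma^3$ on the remaining group.

Let $c=\frac12\min\{p,1-p\}$. Every round of Phase 1 has $1-f_t-g_t\ge c\gamma$. Every round of the run therefore has $f_t+g_t\le1-\gamma_0$, where $\gamma_0=\min\{c\gamma,\gamma^3\}$. The identity

$$Z_{1/2}(f,g)^2=1-(1-f-g)^2-\big(\sqrt{f(1-f)}-\sqrt{g(1-g)}\big)^2$$

shows that $G_{1/2}\ge c^2\gamma^2/2$ throughout Phase 1. The midpoint $s$ of $I$ has $m(s,\frac12)\ge d$. So (2) gives

$$L_I\ge c'\gamma^2T,\qquad c'=dc^2/6. \tag{16}$$

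Finally, by (9), (15) and (16),

$$\max\{FRR,FAR\}\ge\tfrac12(1-\gamma)^n(1-\gamma^3)^T\ge\tfrac12\exp\Big(-\Big[\frac{\rho^*}{(1-\gamma)^2}+\frac{2\gamma}{c'}\Big]L_I\Big).$$

The constant $c'$ depends only on $I$, so the square bracket is at most $\rho$ once $N$ is large. The middle expression is positive, so (8) holds even if $Z_I=0$. To exclude $\rho$-competitiveness, apply (8) and (16) with an exponent strictly between $\rho^*$ and $\rho$. ∎

### Proof of Theorem 4

Assume (ii). If $0<s<1$, run $\mathcal A_s$ with $\pi_t=\pi$ and use (3). If $s\in\{0,1\}$, then $Z_s=1$ on $\mathcal R$, and any booster with $\pi_t=\pi$ satisfies (i).

Now assume that (ii) fails, and put

$$\psi(\pi,s;f,g)=\ln Z_s(f,g)-\ln\Phi(\pi,f,g).$$

The sets $\{(\pi,s):\psi(\pi,s;f,g)>0\}$, indexed by $(f,g)\in\mathcal R$, form an open cover of $[0,1]^2$. By compactness there are a finite $\mathcal R_0\subseteq\mathcal R$ and $c>0$ such that $\max_{\mathcal R_0}\psi\ge3c$ at every $(\pi,s)$.

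For fixed $\pi$, the mean of $\psi$ under a distribution on $\mathcal R_0$ is linear in the distribution, and continuous and convex in $s$. The minimax theorem therefore gives a distribution $\nu_\pi$ on $\mathcal R_0$ with

$$E_{\nu_\pi}\,\psi(\pi,s;\cdot)\ge3c\qquad\text{for all }s\in[0,1]. \tag{17}$$

Take $P$ and $Q$ atomless, and fix any booster together with its random choices. In round $t$ the weak learner draws $(f_t,g_t)$ from $\nu_{\pi_t}$. Among the positives with any given history, it misclassifies a subset that is a fraction $f_t$ of them under both $P$ and $P_t$. Such a subset exists by Lyapunov's theorem, which states that an atomless finite-dimensional vector measure has convex range. The negatives are treated likewise with $g_t$. In each run, $h_1,\dots,h_T$ are then independent under $P$ and under $Q$, with the drawn rates.

On $[0,1]^2\times\mathcal R_0$, the function $\psi$ is bounded and uniformly Lipschitz in $s$. Apply (17) and the Azuma–Hoeffding inequality at each point of a sufficiently fine fixed grid of values of $s$. For all large $T$ this yields a run with $\sum_t\psi(\pi_t,s;f_t,g_t)\ge cT$ for every $s$. That is,

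$$\min_{s\in[0,1]}\prod_tZ_s(f_t,g_t)\ge e^{cT}\prod_t\Phi(\pi_t,f_t,g_t). \tag{18}$$

Fix this run. Let $P(\omega),Q(\omega)$ be the probabilities of the history $\omega$, and put $S(\omega)=\ln(P(\omega)/Q(\omega))$. The product on the left of (18) is convex in $s$ and equals $1$ at both endpoints, so it has a minimizer $s\in(0,1)$.

Following Chernoff's argument, consider the distribution

$$\tilde P(\omega)=\frac{P(\omega)^{1-s}Q(\omega)^s}{\prod_tZ_s(f_t,g_t)}.$$

Under $\tilde P$, the variable $S$ is a sum of $T$ independent, uniformly bounded terms. Its mean is zero, because the derivative of the product vanishes at the minimizer. Hence $\tilde E|S|=O(\sqrt T)$. By Jensen's inequality, every final classifier satisfies

$$FRR+FAR\ge\sum_\omega\min\{P(\omega),Q(\omega)\}\ge\tilde E\big[e^{-|S|}\big]\prod_tZ_s(f_t,g_t)\ge e^{-O(\sqrt T)}\prod_tZ_s(f_t,g_t).$$

Together with (18), this contradicts (i). ∎
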